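# A Telescoping Proof of the Return Formula in Distributional LQR

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distributional reinforcement learning evaluates a policy by the whole law of its return. For the discounted linear quadratic regulator (LQR) with i.i.d. disturbances, Wang et al. (2023) exhibited an explicit random series that solves the distributional Bellman equation. We prove their theorem by expanding one square and summing one finite telescoping series. The argument derives the formula instead of verifying it, and shows that the series equals the return almost surely. It also identifies each truncation of the series with a finite-horizon cost. Using this fact, we give a complete proof of the $O(\gamma^N)$ bound on the truncation error, and show that the quadratic form of the truncated return is always positive definite.

## 1. Introduction

A value function records only the mean of the cost that a policy accumulates. Distributional reinforcement learning (Bellemare et al., 2017) keeps the law of this cost, which satisfies a distributional form of the Bellman equation. Explicit solutions of that equation are rare.

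The main theorem of Wang et al. (2023, Theorem 1) gives such a solution for discounted LQR. Its proof inserts the proposed series into the Bellman equation, expands it at the successor state, sorts the result into three infinite sums, one of them a double sum, and re-indexes each. In this paper we work along the state trajectory, where none of these rearrangements is needed. The paper makes three contributions:

1. We give a short proof of the main theorem, for every stabilising gain and every disturbance law with a finite second moment (Theorem 1). The proof includes convergence of the series and its identification with the actual return.
2. We prove the accompanying approximation bound (Theorem 2), with stability of the closed loop in place of a norm condition. The original argument has two gaps, described in Section 3.3.
3. We remove the extra hypothesis from a positive definiteness theorem of Teng et al. (2025) (Corollary 3).

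The last two results are applications of the first and play no part in its proof.

**Related Work:** Both theorems of Wang et al. (2023) reappear in the extended version (Wang et al., 2024). The closest step towards our proof is Proposition 2 of Teng et al. (2026). It takes the series as given and merges its two cross terms by means of an auxiliary state sequence, in order to compute the variance. We use the same substitution.

Telescoping a quadratic function along a trajectory is the classical completion-of-squares device of stochastic control (Åström, 1970, Chapter 8). Sayedana et al. (2024) use a decomposition of this kind to prove a central limit theorem for the cumulative LQR cost. The device is therefore not ours. Our observation is that its discounted form is exactly the truncated series of Wang et al.

Uniform bounds on distribution functions in distributional policy evaluation, under density assumptions on rewards or returns, appear in Zhang et al. (2023) and Gerstenberg et al. (2024). The induction in Theorem 2 follows the pattern of the two-norm inequalities of Doeblin and Fortet (1937), with a weight function as in the drift conditions of Meyn and Tweedie (1993). None of our proofs relies on a result from these works.

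## 2. Problem Statement

The system is
$$x_{k+1}=Ax_k+Bu_k+w_k,\qquad x_0=x\in\mathbb R^n .$$
The disturbances $w_k$ are i.i.d. with law $\mathcal D$. Wang et al. assume that $\mathcal D$ has bounded moments, and we use only $\mathbb E\|w_k\|^2\le\sigma^2<\infty$. The mean need not vanish. Norms are Euclidean for vectors and spectral for matrices.

### 2.1 Classical LQR

Fix $Q,R\succ0$, a discount factor $\gamma\in(0,1)$ and a policy $u_k=Kx_k$. Put $A_K=A+BK$ and $Q_K=Q+K^TRK$. Throughout, $K$ is stabilising, meaning that $A_K$ has spectral radius less than one. Then $a:=\sum_{k\ge0}\|A_K^k\|$ lies in $[1,\infty)$, and the Lyapunov equation
$$P=Q_K+\gamma A_K^TPA_K \tag{1}$$
has the unique solution $P=\sum_{k\ge0}\gamma^k(A_K^k)^TQ_KA_K^k\succeq Q_K\succ0$. The state is
$$x_k=A_K^kx+y_k,\qquad y_k:=\sum_{\tau=0}^{k-1}A_K^{k-1-\tau}w_\tau . \tag{2}$$
The triangle inequality, in $L^2$ and in $\mathbb R^n$ respectively, gives
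$$\mathbb E\|y_k\|^2\le a^2\sigma^2,\qquad \|x_k\|^2\le 2a^2\|x\|^2+2\|y_k\|^2. \tag{3}$$

### 2.2 Distributional LQR

The random return is
$$J(x;w_0,w_1,\dots)=\sum_{k=0}^\infty\gamma^kx_k^TQ_Kx_k .$$
A family of random variables $G(x)$, $x\in\mathbb R^n$, solves the distributional Bellman equation if, for every $x$,
$$G(x)\overset{D}{=}x^TQ_Kx+\gamma\,G(A_Kx+v). \tag{4}$$
Here $v\sim\mathcal D$ is independent of the family, and $\overset{D}{=}$ is equality in law.

## 3. Main Results

### 3.1 Exact Form of the Return by Telescoping

**Theorem 1.** *Let $K$ be stabilising, and set*
$$G^K(x)=x^TPx+\sum_{k=0}^\infty\gamma^{k+1}w_k^TPw_k+2\sum_{k=0}^\infty\gamma^{k+1}w_k^TPA_K^{k+1}x+2\sum_{k=1}^\infty\gamma^{k+1}w_k^TP\sum_{\tau=0}^{k-1}A_K^{k-\tau}w_\tau . \tag{5}$$
*Almost surely, for all $x$, the three series converge absolutely and $G^K(x)=J(x;w_0,w_1,\dots)$. Moreover, $G^K$ solves the distributional Bellman equation (4).*

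**Proof.** Let $G_N^K(x)$ be (5) with the three series restricted to $k<N$. Expanding $x_{k+1}=A_Kx_k+w_k$ and using (1) gives
$$\gamma\,w_k^TP(w_k+2A_Kx_k)=x_k^TQ_Kx_k+\gamma x_{k+1}^TPx_{k+1}-x_k^TPx_k .$$
Multiply by $\gamma^k$ and sum over $k<N$. The left side becomes $G_N^K(x)-x^TPx$ by (2), and the right side telescopes. Hence
$$\boxed{\;G_N^K(x)=\sum_{k=0}^{N-1}\gamma^kx_k^TQ_Kx_k+\gamma^Nx_N^TPx_N\;} \tag{6}$$

By (3), the sum $\sum_k\gamma^k(\|w_k\|^2+\|y_k\|^2)$ has finite mean, so it is finite almost surely. On that event, for every $x$, the series in (5) converge absolutely by Cauchy–Schwarz, and $\gamma^Nx_N^TPx_N\to0$. Letting $N\to\infty$ in (6) gives $G^K(x)=J(x;w_0,w_1,\dots)$.

Finally, separating the first term of $J$ gives
$$J(x;v,w_0,w_1,\dots)=x^TQ_Kx+\gamma J(A_Kx+v;w_0,w_1,\dots).$$
Since $(v,w_0,w_1,\dots)$ and $(w_0,w_1,\dots)$ have the same law, this proves (4). $\blacksquare$

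**Remark.** If (5) is read as $\lim_N G_N^K(x)$ in $[0,\infty]$, no moment assumption is needed. Indeed, (6) holds for every disturbance sequence. If $J=\infty$, then (6) tends to infinity. If $J<\infty$, the last term of (6) tends to zero, because it is at most $\|P\|/\lambda_{\min}(Q_K)$ times the $N$th term of $J$. Thus $G^K=J$ and (4) hold for every law $\mathcal D$.

### 3.2 Approximation of the Return Distribution by Finite-Horizon Costs

Write $F_x^K$ and $F_{x,N}^K$ for the distribution functions of $G^K(x)$ and $G_N^K(x)$. By (6), the truncations obey the same Bellman recursion as the return. This allows us to bound their error by induction.

**Theorem 2.** *Let $K$ be stabilising, and let $\mathcal D$ have a density bounded by $M$. Then, for all $x$ and all $N\ge0$,*
$$\sup_z|F_x^K(z)-F_{x,N}^K(z)|\le C\gamma^N,$$
*where $C$ depends only on $A,B,Q,R,K,x,\gamma,\sigma$ and $M$.*

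**Proof.** Put
$$\Delta_N(x,z)=|F_x^K(z)-F_{x,N}^K(z)|,\qquad r^2=12a^4\sigma^2/\gamma^3,\qquad W(x)=\|x\|^2+r^2 .$$
From (6), (3) and $0\preceq Q_K\preceq P$ we obtain the integrated bound
$$\int_{\mathbb R}\Delta_N(x,z)\,dz\le\mathbb E|G^K(x)-G_N^K(x)|\le\|P\|\sum_{k\ge N}\gamma^k\,\mathbb E\|x_k\|^2\le c\,\gamma^NW(x), \tag{7}$$
where $c=2a^2\|P\|/(1-\gamma)$.

Let $S=\sum_{k=0}^2\gamma^kx_k^TQ_Kx_k$. Separating the first three terms of $J$ and of (6), and conditioning on $w_0,w_1,w_2$, we get
$$\Delta_{N+3}(x,z)\le\mathbb E[D],\qquad D:=\Delta_N\big(x_3,(z-S)/\gamma^3\big). \tag{8}$$
We split this expectation along the event $E=\{\|y_1\|,\|y_2\|,\|y_3\|\le r\}$.

*On $E$.* The linear map $(w_0,w_1,w_2)\mapsto(y_1,y_2,y_3)$ is triangular with determinant one, so $(y_1,y_2,y_3)$ has a density bounded by $M^3$. Let $s$ and $t$ be the first coordinates of $y_1$ and $y_2$, and fix the other $3n-2$ coordinates. Then $x_3$ is fixed and, with $q=(Q_K)_{11}>0$,
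$$S=S_0+\gamma q(s-s_0)^2+\gamma^2q(t-t_0)^2,$$
where $S_0,s_0,t_0$ do not depend on $(s,t)$. Rescaling, passing to polar coordinates and applying (7) gives
$$\iint_{\mathbb R^2}D\,ds\,dt\le\frac{\pi\gamma^{3/2}}{q}\int_{\mathbb R}\Delta_N(x_3,u)\,du\le\frac{\pi c}{q}\,\gamma^NW(x_3).$$
On $E$, the other coordinates lie in $[-r,r]$, and $W(x_3)\le3a^2W(x)$ by (3). Integrating over them yields
$$\mathbb E[\mathbf 1_ED]\le L\gamma^NW(x),\qquad L:=3\pi a^2cM^3(2r)^{3n-2}/q . \tag{9}$$

*Off $E$.* Markov's inequality gives $\mathbb P(E^c)\le3a^2\sigma^2/r^2$. Hence, by (3),
$$\mathbb E[\mathbf 1_{E^c}W(x_3)]\le(2a^2\|x\|^2+r^2)\frac{3a^2\sigma^2}{r^2}+2a^2\sigma^2\le\frac{6a^4\sigma^2}{r^2}W(x)=\frac{\gamma^3}{2}W(x). \tag{10}$$

*Induction.* Let $C_0=\max\{2L/\gamma^3,\,(\gamma r)^{-2}\}$. We claim that $\Delta_N(x,z)\le C_0\gamma^NW(x)$ for all $x$ and $z$. For $N=0,1,2$ this holds because $\Delta_N\le1$. If it holds for $N$, then $D\le C_0\gamma^NW(x_3)$, and (8)–(10) give
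$$\Delta_{N+3}(x,z)\le L\gamma^NW(x)+\tfrac12C_0\gamma^{N+3}W(x)\le C_0\gamma^{N+3}W(x).$$
The theorem follows with $C=C_0W(x)$. $\blacksquare$

### 3.3 Scalar Examples on the Approximation Bound

Wang et al. (2023, Theorem 2) state this bound under the stronger condition $\|A_K\|<1$. Their argument has two gaps, both avoided above.

First, it uses a convolution formula that treats $G_N^K(x)$ and $G^K(x)-G_N^K(x)$ as independent, although in general both depend on $x_N$.

Second, it needs a bound on the density of $G_N^K(x)$ that is uniform in $N$. A bounded disturbance density does not provide one. For $n=1$, $x=0$ and standard normal noise, $G_1^K(0)=\gamma Pw_0^2$ has an unbounded density.

That density bound is a factor of the constant in their proof, although their statement does not list it. Some such dependence is necessary, which is why $M$ appears in Theorem 2. Take $n=1$, $A_K=0$, $x=0$ and $w_k$ uniform on $[1,1+\varepsilon]$ with $0<\varepsilon\le1$. Then
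$$G_N^K(0)\le(1+\varepsilon)^2(1-\gamma^N)\frac{\gamma P}{1-\gamma},\qquad G^K(0)\ge\frac{\gamma P}{1-\gamma}.$$
For each $N$, a small enough $\varepsilon$ separates these two ranges, and the distribution functions are then at distance one. Since $|w_k|\le2$ throughout, moment bounds alone cannot control $C$.

## 4. Application to the Truncated Quadratic Form

Let $N\ge1$ and $Z=(w_0^T,\dots,w_{N-1}^T)^T$. The truncated return is a quadratic polynomial in $Z$. Its homogeneous quadratic part is $G_N^K(0)=Z^TH_NZ$ for a symmetric matrix $H_N$.

Teng et al. (2025, Theorem 3.1 and Proposition 3.2) prove that $H_N\succ0$ under a block diagonal dominance condition, and for scalar systems. They ask for a necessary and sufficient condition. Identity (6) shows that in this setting no extra condition is required.

**Corollary 3.** *For every stabilising $K$ and every $N\ge1$, the matrix $H_N$ is positive definite.*

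**Proof.** Identity (6) is algebraic, so it holds for every $Z\in\mathbb R^{Nn}$. At $x=0$ it reads
$$Z^TH_NZ=\sum_{k=1}^{N-1}\gamma^ky_k^TQ_Ky_k+\gamma^Ny_N^TPy_N .$$
The right side is positive unless $y_1=\dots=y_N=0$. In that case $w_k=y_{k+1}-A_Ky_k=0$ for all $k<N$, so $Z=0$. $\blacksquare$

## 5. Conclusions

The truncated series of distributional LQR is the $N$-step discounted cost with terminal weight $P$. The closed form of the return is the limit of this identity, and the Bellman equation follows by separating the first stage cost. The same identity leads to the $O(\gamma^N)$ approximation bound and to positive definiteness of the truncated quadratic form. We have not optimised the constant in Theorem 2, and a sharper one would be needed to choose $N$ in practice.
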